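# Square-Root Stable Regret in Contextual Matching Markets with Independent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider matching markets in which the players' utilities are unknown linear functions of the arms' contexts. Under a margin condition on near-ties, the minimax player-optimal stable regret is known to be $\tilde\Theta(T^{2/3})$. We ask whether this rate persists when the arms are drawn *independently of one another*. If each utility has a bounded density, the answer is no: a polynomial-time algorithm has regret $\tilde O(\sqrt T)$ against the exact benchmark. It needs no preference gap and no eigenvalue condition, and an adaptive adversary may choose the context distributions. The rate is optimal up to logarithms, even for a learner who receives feedback on every player–arm pair. The proof rests on a structural theorem: when all ties involve the same two arms, the possible Gale–Shapley outcomes either form a Pareto chain or are decided by one player. We also show that $T^{2/3}$ returns under $r$-wise independence for any fixed $r$, and when the density bound is weakened to the margin condition.

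## 1. Introduction

A platform that assigns jobs to workers usually aims for a stable matching, in which no worker and job would both rather be paired with each other. With known preferences, deferred acceptance finds the stable matching that is best for every worker (Gale & Shapley, 1962). When preferences must be learned from past assignments, the task becomes a bandit problem, with workers as players and jobs as arms (Liu et al., 2020).

Lin, Mauras, Perchet and Merlis (2026) study this problem when fresh arms arrive in each round with observable contexts. The difficulty is that a tiny error about one player can cost another player a constant. Suppose that utility gaps below $\Delta$ have probability $O(\Delta)$. Learning to precision $\Delta$ takes about $\Delta^{-2}$ exploration rounds and leaves about $\Delta T$ rounds undecided. Their algorithm BARB balances these costs at $\tilde O(T^{2/3})$, and they prove a matching lower bound.

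Their model is motivated by jobs whose features are drawn independently from category-specific distributions. In their hard instance, however, one arm's context is a function of another's, and most utilities are deterministic. This suggests a question.

> *Is $T^{2/3}$ still the price of learning when each arm carries some randomness of its own?*

Such randomness need not make estimation easy. It may be confined to one coordinate, such as the pay, and a job category that a player never receives still has to be explored at a cost. We show that the rate nevertheless drops to $\sqrt T$. If a close comparison between two independent arms often matters to the market, then the player concerned often receives *each* of them in ordinary rounds.

### 1.1 Main Contributions

**A Structural Theorem for Ties.** Let any number of players be indifferent between the same two arms. We prove that either the player-optimal stable matchings of all tie-breakings form a Pareto chain, or one player alone decides the outcome and gets the arm it chooses (Theorem 3.1).

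**The Optimal Rate for Independent Arms.** We give an algorithm with regret $\tilde O(N^2K^2Ld\sqrt T)$ for $N$ players, $K$ arms, dimension $d$ and density bound $L$ (Theorem 3.2). It does not know $L$. The bound holds even when gains are not allowed to offset losses. We also prove a lower bound of $\Omega(L\sqrt{T/\log T})$ under full feedback (Theorem 3.3).

**Limits of the Improvement.** Neither independence nor the density bound suffices alone (Theorem 4.1). When gains do not offset losses, one arm of capacity two also restores $T^{2/3}$ (Theorem 5.1).

### 1.2 Related Work

**Bandit Learning in Matching Markets.** Logarithmic gap-dependent regret is known for static markets (Liu et al., 2020; Kong & Li, 2023), and for contextual markets under gap and spectral conditions (Li et al., 2022; Parikh et al., 2024). Lin et al. (2025) handle ties through an approximate benchmark. Basu (2025) exploits whenever the confidence intervals certify a super-stable matching. Our algorithm has a similar certify-or-explore form, with a different certificate.

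The closest work is Lin et al. (2026). To our knowledge, it gives the best previous worst-case bounds under our assumptions: $\tilde O(T^{2/3})$ exact regret for i.i.d. contexts, and $\tilde O(T^{2/3})$ approximate regret otherwise. The instances in Theorem 4.1 adapt its lower-bound construction.

**Free Exploration in Contextual Bandits.** Greedy policies learn without deliberate exploration when contexts are diverse in every direction (Kannan et al., 2018; Bastani et al., 2021). Our assumptions allow singular context covariance matrices.

**Stable Matchings under Perturbation.** We use the improvement-cycle test for player-optimality (Gusfield & Irving, 1989; Erdil & Ergin, 2008). Kesten (2010) observed that a proposal can harm other players without helping the proposer, which is one way a chain arises. Gangam et al. (2026) study matchings that stay stable when preferences change. We instead compare the player-optimal matchings of the different profiles.

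## 2. Problem Formulation

There are $N$ players $p_1,\dots,p_N$, $K\ge N$ arms $a_1,\dots,a_K$, and $T\ge2$ rounds. We often refer to players and arms by their indices.

### 2.1 Preference Structure

Each arm $j$ has a known strict order $\rhd_j$ over the players. In round $t$ the platform sees contexts $x_1(t),\dots,x_K(t)\in\mathbb R^d$. Player $i$ has utility $U_{i,j}(t)=\theta_i^\top x_j(t)$ for arm $j$, where $\theta_i$ is unknown. The platform picks a matching $\mu_t$ and observes each matched player's utility plus noise. An unmatched player earns zero.

**Assumption 1.** We have $\|x_j(t)\|_2\le B_x$ and $\|\theta_i\|_2\le B_\theta$. The noise is centered and conditionally $R$-subgaussian. We write $B_y=2B_xB_\theta$.

### 2.2 Matching and Stability

Every arm is acceptable, so stable matchings match all players. Player $i$ *envies* arm $\ell$ under $\mu$ if it strictly prefers $\ell$ to $\mu(i)$. A matching is *stable* if every envied arm is held by a player whom it ranks above all who envy it.

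The *challenger* of an envied arm is the envious player it ranks highest. Each envied arm *points* to the arm held by its challenger. The following known criterion is proved in Appendix E for completeness.

**Lemma 2.1.** Under strict preferences, a matching of all players is the player-optimal stable matching if and only if both conditions hold:

1. Every envied arm is held by a player it ranks above its challenger.
2. The pointers contain no cycle.

### 2.3 Regret Definition

Let $U_i^*(t)$ be the largest utility of player $i$ over the stable matchings of round $t$. Define

$$Reg_i(T)=\mathbb E\sum_{t=1}^T\big(U_i^*(t)-U_{i,\mu_t(i)}(t)\big),\qquad Reg_i^+(T)=\mathbb E\sum_{t=1}^T\big(U_i^*(t)-U_{i,\mu_t(i)}(t)\big)^+ .$$

The first is the usual player-optimal stable regret, and $Reg_i\le Reg_i^+$. Our upper bound is for $Reg_i^+$. The lower bounds in Sections 3 and 4 are for $Reg_i$.

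## 3. Contextual Matching Markets with Independent Arms

Let $\mathcal H_t$ contain everything determined before the contexts of round $t$ are drawn, including any private choices of an adversary.

**Assumption 2 (Independence).** Given $\mathcal H_t$, the contexts $x_1(t),\dots,x_K(t)$ are mutually independent.

**Assumption 3 (Bounded density).** For some $L\ge1$, we have $\mathbb P(U_{i,j}(t)\in I\mid\mathcal H_t)\le L|I|$ for all $i,j,t$ and all intervals $I$ of length at least $T^{-1/2}$.

*Remark 3.1.* Let an adaptive adversary choose all contexts, after which each arm's first coordinate receives an independent uniform bonus in $[0,\sigma]$. If the first coordinate of every $\theta_i$ has absolute value at least $\kappa$, both assumptions hold with $L=\max\{1,1/(\kappa\sigma)\}$. The other $d-1$ coordinates remain adversarial.

Different players' utilities for the same arm may be perfectly correlated, so many players can be nearly tied at once. Independence only makes it unlikely that two different *pairs of arms* are nearly tied. This leads to the following definition.

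**Definition 1 (Single-pair profile).** Fix arms $j\ne k$. In a *single-pair profile*, each player's ranking $\succsim_i$ is strict, except that the players in a possibly empty set $S$ are indifferent between $j$ and $k$. A *tie-breaking* $s\in\{j,k\}^S$ says which of the two arms each member of $S$ ranks higher. Its *outcome* $\mu^s$ is the resulting player-optimal stable matching.

A matching $\mu$ *dominates* $\mu'$ if $\mu(i)\succsim_i\mu'(i)$ for all $i$. The outcomes form a *chain* if, of any two, one dominates the other. A player $f\in S$ is a *dictator* if $\mu^s$ depends only on $s_f$ and $\mu^s(f)=s_f$.

**Theorem 3.1 (Chain or Dictator).** In every single-pair profile, the outcomes form a chain or there is a dictator.

The proof is in Appendix A. In the first case, the platform can play the top of the chain without resolving the tie. In the second, only one comparison matters.

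### 3.1 Chain-or-Explore Algorithm

Let $V_i(t)=B_x^2I+\sum_{s<t}x_{\mu_s(i)}(s)x_{\mu_s(i)}(s)^\top$, and let $\hat\theta_i(t)$ be the corresponding ridge estimate. Unlike BARB, we use the data from exploitation rounds too. Set

$$\eta=R\sqrt{d\log(1+T)+2\log(NT)}+B_xB_\theta,\qquad D=\max\{1,\,2\eta^2d\log(1+T)\},\qquad \varepsilon=\sqrt{D/T}.$$

The confidence interval for $U_{i,j}(t)$ has center $\hat\theta_i(t)^\top x_j(t)$ and radius $w_{i,j}(t)=\eta\|x_j(t)\|_{V_i(t)^{-1}}$. Let $W_t=\max_{i,j}w_{i,j}(t)$.

A pair of arms is *unresolved* if some player's two intervals for them intersect. If at most one pair is unresolved, ordering the intervals gives a single-pair profile. Its set $S$ consists of the players whose intervals intersect.

> **Algorithm 1: Chain-or-Explore**
>
> In each round $t$:
> 1. Observe the contexts and compute all intervals.
> 2. **Exploit** if $W_t\le\sqrt\varepsilon$, at most one pair is unresolved, and the outcomes form a chain: play an outcome that dominates all others.
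> 3. Otherwise **explore**: match a pair $(i,j)$ with $w_{i,j}(t)=W_t$, and match the remaining players arbitrarily.
> 4. Update every player's estimate.

Step 2 needs only $O(N^2)$ runs of deferred acceptance. By Lemma 2.1, whether a given matching is the outcome of $s$ depends only on the choices of the holders of $j$ and $k$. So every outcome arises from a tie-breaking in which at most two players choose $k$.

### 3.2 Theoretical Analysis

**Theorem 3.2 (Upper Bound for Independent Arms).** Under Assumptions 1–3, Algorithm 1 explores in at most $CN^2K^2L\sqrt{DT\log T}$ rounds in expectation, where $C$ is an absolute constant. For every player $i$,

$$Reg_i^+(T)\le C(1+B_y)N^2K^2L\sqrt{DT\log T}=O\big(N^2K^2Ld\sqrt T\log^{3/2}(NT)\big),$$

where the last expression treats $R$ and $B_y$ as constants.

*Proof Sketch.* We suppress all parameters except $T$. Radii above $T^{-1/4}$ cause $\tilde O(\sqrt T)$ exploration rounds. Below that scale, two pairs are unresolved with probability $O(T^{-1/2})$, and chains cost $O(T^{-1/2})$ per round. Only rounds with a dictator $f$ remain.

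Take two such rounds, and combine arm $j$'s context from one with arm $k$'s context from the other. If the two rounds share one of $2N^3$ labels and $f$ now clearly prefers $j$, the algorithm exploits and gives $j$ to $f$. By independence, dictator rounds at radius $\omega$ then have probability $O(\omega^2+\omega\sqrt\pi)$, where $\pi$ is the probability that $f$ is matched at radius about $\omega$. Such matches occur only $\tilde O(\omega^{-2})$ times, so the terms $\omega\sqrt\pi$ sum to $\tilde O(\sqrt T)$. The full proof is in Appendix B. ∎

### 3.3 Matching Regret Lower Bound

**Theorem 3.3.** Let $N=K=3$, $d=4$ and $L\ge8$, and let $T$ be sufficiently large. Suppose that after each round the platform observes *every* entry of $U(t)$ with independent standard Gaussian noise. For every policy there is an instance with i.i.d. contexts, independent arms and utility densities at most $L$ on which

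$$\max_iReg_i(T)\ge cL\sqrt{T/\log T}.$$

Here $c>0$, $B_x$ and $B_\theta$ are absolute constants.

Thus bandit feedback costs at most logarithmic factors in the dependence on $T$ and $L$. The proof, in Appendix C, must rule out cancellation between gains and losses. It does so by making the benchmark oscillate in the unknown parameter faster than any policy's expected reward can.

## 4. Contextual Matching Markets with Weaker Assumptions

Let $\delta_{\min}$ be the smallest gap between two utilities of one player in a round. The *margin condition* of Lin et al. (2026, Assumption 5) is $\mathbb P(\delta_{\min}\le\Delta)=O(\Delta)$ for small $\Delta$. Under it, BARB has regret $\tilde O(T^{2/3})$ for i.i.d. contexts (their Theorem 3.2).

**Theorem 4.1.** Let $N=3$, with i.i.d. contexts, bandit feedback and standard Gaussian noise. In each of the following classes, every policy has $\max_iReg_i(T)=\Omega(T^{2/3})$ on some instance.

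- **(a)** For any fixed $r\ge2$: there are $r+4$ arms, any $r$ of them are independent, and all utility densities are at most $1$.
- **(b)** There are three mutually independent arms, and $\mathbb P(\delta_{\min}\le\Delta)\le2\Delta$ for $\Delta<1$.

The proof is in Appendix D. The parameters $d$, $B_x$ and $B_\theta$ do not depend on $T$. Class (a) also satisfies the margin condition, by pairwise independence and a union bound. The minimax rate in both classes is therefore $\tilde\Theta(T^{2/3})$.

## 5. Extension in Many-to-One Markets

Suppose an arm may hold several players, keeping the best proposers up to its capacity. Then the guarantee of Theorem 3.2 is no longer attainable.

**Theorem 5.1.** Consider five players and four arms, one of capacity two and the others of capacity one, with bandit feedback and standard Gaussian noise. Every policy has $\max_iReg_i^+(T)=\Omega(T^{2/3})$ on some instance with i.i.d. contexts satisfying Assumptions 1–3 with $L=1$.

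In the instance, given in Appendix D, one player's tie-breaking determines whether a second player's tie-breaking matters.

## 6. Conclusions and Discussions

For independent arms with bounded utility densities, the minimax player-optimal stable regret is $\tilde\Theta(\sqrt T)$ under both bandit and full feedback. We have not determined the optimal dependence on $N$, $K$ and $d$. Theorem 5.1 concerns $Reg_i^+$ only, so the rate of $Reg_i$ in many-to-one markets with independent arms remains open. As in Lin et al. (2026), our hard instances depend on $T$.

## A. Proof of Theorem 3.1

Arms other than $j$ and $k$ are called *third arms*. We prove a stronger statement, which Appendix B needs.

**Lemma A.1.** If the outcomes do not form a chain, there is a dictator $f$ with the following properties. All tie-breakings with $s_f=j$ give the same outcome $\mu$ and the same challengers. Arm $k$ is held under $\mu$ by some player $b$, and one of the following holds:

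- **(i)** Some player $g\notin\{f,b\}$ envies $j$ under $\mu$, and $g\rhd_jb$.
- **(ii)** Player $b$ ranks some third arm strictly below $k$ and strictly above $j$.

The same is true with $j$ and $k$ exchanged.

*Proof.* Take outcomes $\mu=\mu^s$ and $\mu'=\mu^{s'}$, neither of which dominates the other. Then

$$B=\{i:\mu'(i)\succ_i\mu(i)\}\quad\text{and}\quad B'=\{i:\mu(i)\succ_i\mu'(i)\}$$

are both nonempty. Here $\succ_i$ is strict preference before tie-breaking.

**Step 1.** *Under $\mu'$, one of $j,k$ is held by a member of $B$, and the other by a player $f\in S$ with $\mu(f)\in\{j,k\}$.*

Suppose not. Take $i\in B$ and let $\ell=\mu'(i)$. Player $i$ envies $\ell$ under $\mu$. So $\ell$ has both a holder and a challenger under $\mu$, and it ranks each at least as high as $i$. Let $v$ be either of them. We show that $v\in B$.

This is clear if $v=i$. Otherwise $v\rhd_\ell i$ and $\mu'(v)\ne\ell$. The stability of $\mu'$ and the choice of $v$ give

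$$\mu'(v)\succsim_v\ell\succsim_v\mu(v).$$

If $v\notin B$, both relations are indifferences. Then $v\in S$, $\{\ell,\mu'(v)\}=\{j,k\}$ and $\mu(v)\in\{j,k\}$. This is the claim of Step 1 with $f=v$, which we assumed false. Hence $v\in B$.

Applied to holders, this gives $\mu'(B)\subseteq\mu(B)$, so these two sets of equal size coincide. Applied to challengers, it shows that every arm of $\mu(B)$ points into $\mu(B)$. The pointers of $\mu$ then contain a cycle, contradicting Lemma 2.1.

**Step 2.** Name the two arms so that, under $\mu'$, a player $g\in B$ holds $j$ and $f$ holds $k$. By Step 1 with $\mu$ and $\mu'$ exchanged, some $b\in B'$ holds $j$ or $k$ under $\mu$. If $b$ held $j$, the stability of $\mu$ would give $b\rhd_jg$, and that of $\mu'$ would give $g\rhd_jb$. So $b$ holds $k$. Since $f$ lies in neither $B$ nor $B'$, the players $f,b,g$ are distinct, and

$$\mu(f)=j,\quad\mu(b)=k,\qquad\mu'(f)=k,\quad\mu'(g)=j.$$

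This situation is symmetric under exchanging $(\mu,j,b)$ with $(\mu',k,g)$.

**Step 3.** Player $b$ envies $k$ under $\mu'$, so $f\rhd_kb$. The stability of $\mu$ then forces $s_f=j$.

Player $g$ envies $j$ under $\mu$. If $g\rhd_jb$, we have (i). Otherwise $b\rhd_jg$, and the stability of $\mu'$ shows that $b$ ranks the third arm $\mu'(b)$ above $j$. It ranks this arm below $k$ because $b\in B'$. This is (ii).

Now replace $s$ by any tie-breaking with $s_f=j$, and consider envy under $\mu$. Nothing changes for $f$ or for the holders of third arms. The only possible change is whether $b$ envies $j$. In case (i) this does not affect the challenger of $j$. In case (ii) it cannot happen. So the challengers are unchanged, and by Lemma 2.1 the outcome is still $\mu$. The symmetric argument applies to $\mu'$ and $s_f=k$. ∎

## B. Proof of Theorem 3.2

*Proof.* We may assume $LK^2\varepsilon\le1$, since otherwise $K^2L\sqrt{DT}>T$ and both bounds are trivial. For the analysis only, put

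$$\tau^2=\frac{\varepsilon}{LK^2},\qquad\text{so that}\qquad T^{-1/2}\le\varepsilon\le\tau\le\sqrt\varepsilon\le1.$$

Let $\mathcal G_t\in\mathcal H_t$ be the event that $\|\hat\theta_i(t)-\theta_i\|_{V_i(t)}\le\eta$ for all $i$. Lemma E.1 gives

$$\mathbb P\Big(\bigcap_t\mathcal G_t\Big)\ge1-\frac1T,\qquad\sum_{t=1}^Tw_{i,\mu_t(i)}(t)^2\le D\quad\text{for every }i.\tag{1}$$

In expectation, $\mathcal G_t$ fails in at most one round. From now on we count only rounds in which it holds. In these rounds the intervals contain the true utilities, whatever contexts arrive. Two intersecting intervals of radius at most $\omega$ therefore force a utility gap of at most $4\omega$. By Assumptions 2 and 3, for $\omega\ge\varepsilon$ and $j\ne k$,

$$\mathbb P\big(|U_{i,j}(t)-U_{i,k}(t)|\le4\omega\ \big|\ \mathcal H_t,\ (x_\ell(t))_{\ell\ne j}\big)\le8L\omega.\tag{2}$$

**Exploitation rounds.** A stable matching for the true utilities stays stable when each player breaks ties in favor of its own arm. The resulting strict profile is a tie-breaking of the algorithm's profile. Hence $U_i^*(t)\le\max_sU_{i,\mu^s(i)}(t)$.

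The played matching dominates every $\mu^s$. So player $i$ can lose only the gap between two arms whose intervals intersect, which is at most $4\sqrt\varepsilon$. By (2), its total expected loss in these rounds is at most

$$T\cdot4\sqrt\varepsilon\cdot\tfrac{K^2}{2}\cdot8L\sqrt\varepsilon=16K^2L\sqrt{DT}.\tag{3}$$

**Exploration rounds.** Since $\tau\le\sqrt\varepsilon$, Theorem 3.1 places each exploration round in one of four cases.

*Case I: $W_t>\tau$.* A pair of radius $W_t$ is matched. By (1), there are at most $ND/\tau^2=NK^2L\sqrt{DT}$ such rounds.

*Case II: $W_t\le\tau$ and two distinct pairs are unresolved.* One pair contains an arm outside the other. Applying (2) first to that arm and then to the other pair bounds the probability by $(8L\tau)^2$, for fixed pairs and players. There are at most $N^2K^4/8$ choices. The expected number of such rounds is at most $8N^2K^4L^2\tau^2T=8N^2K^2L\sqrt{DT}$.

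In the remaining cases $W_t\le\tau$, exactly one pair $\{j,k\}$ is unresolved, and the outcomes do not form a chain. Let $f$ be the dictator, and name the arms so that $w_{f,k}(t)\le w_{f,j}(t)$.

*Case III: $w_{f,j}(t)\le\varepsilon$.* By (2), the expected number of such rounds is at most $T\cdot\frac{NK^2}2\cdot8L\varepsilon=4NK^2L\sqrt{DT}$.

*Case IV: $\varepsilon<w_{f,j}(t)\le\tau$.* Let $\omega$ range over those of $\tau,\tau/2,\tau/4,\dots$ that are at least $\varepsilon$. There are $J\le1+\log_2T$ such values. Let $E_t(f,j,k,\omega)$ be the event that Case IV occurs with these $f,j,k$ and with $\omega/2<w_{f,j}(t)\le\omega$. Define

$$\pi_t(f,j,\omega)=\mathbb P\big(\mu_t(f)=j,\ \omega/2<w_{f,j}(t)\le\omega\ \big|\ \mathcal H_t\big).$$

We claim that on $\mathcal G_t$,

$$\mathbb P\big(E_t(f,j,k,\omega)\mid\mathcal H_t\big)\le480N^3L^2\omega^2+24N^{3/2}L\,\omega\sqrt{\pi_t(f,j,\omega)}.\tag{4}$$

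To prove this, condition also on the contexts of the third arms. The event becomes a set of values $(x,y)$ of $(x_j(t),x_k(t))$. Split it according to the at most $2N^3$ labels of Lemma B.1. For a label $c$, let $X_c$ and $Y_c$ be the two projections of its part. These sets are semialgebraic, hence measurable. The part is contained in

$$\{(x,y)\in X_c\times Y_c:\ |\theta_f^\top(x-y)|\le4\omega\}.$$

Now consider

$$F_c=\{(x,y)\in X_c\times Y_c:\ \theta_f^\top(x-y)>4\omega\}.$$

On $F_c$, both radii of $f$ are at most $\omega$, so its interval for $j$ lies strictly above its interval for $k$. By Lemma B.1, the sets $F_c$ are disjoint and the algorithm matches $f$ to $j$ on each. Also $\omega/2<w_{f,j}(t)\le\omega$ on $F_c$. So $\bigcup_cF_c$ lies inside the event defining $\pi_t(f,j,\omega)$.

Lemma B.2, with $h=4\omega$ and $q=4L\omega$, bounds the probability of part $c$ by $15q^2+3q\sqrt{2\mathbb P(F_c)}$. Sum over $c$ using Cauchy–Schwarz, then average over the third arms using Jensen's inequality. This proves (4).

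It remains to sum (4) over $t,f,j,k,\omega$. Since $\sum_\omega\omega^2\le\frac43\tau^2$, the first terms contribute at most

$$640N^4K^2L^2\tau^2T=640N^4L\sqrt{DT}.$$

For each $f$, (1) gives $\sum_{t,j,\omega}\omega^2\,\mathbb E\pi_t(f,j,\omega)\le4D$. By Cauchy–Schwarz,

$$\sum_{t,j,\omega}\omega\,\mathbb E\sqrt{\pi_t(f,j,\omega)}\le2\sqrt{TKJD}.$$

The second terms therefore contribute at most $48N^{5/2}K^{3/2}L\sqrt{JDT}$.

As $N\le K$, the four cases total $O(N^2K^2L\sqrt{DT\log T})$ rounds. Each costs a player at most $B_y$. Adding (3) completes the proof. ∎

The next lemma is a cut-and-paste argument of the kind used for rectangles in communication complexity (Kushilevitz & Nisan, 1997). Fix the history, a player $f$, arms $j\ne k$, and the contexts of the third arms. Call a pair $(x,y)$ of contexts for $(j,k)$ *dictated* if all radii are at most $\sqrt\varepsilon$, the only unresolved pair is $\{j,k\}$, the outcomes do not form a chain, and $f$ is the dictator.

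**Lemma B.1.** The dictated pairs can be given at most $2N^3$ labels with the following property. Suppose $(x,y)$ and $(x',y')$ have the same label, and $f$'s interval for $x'$ lies strictly above its interval for $y$. Then on $(x',y)$ the algorithm exploits and matches $f$ to $j$. Moreover, the common label is determined by $(x',y)$.

*Proof.* For a dictated pair, let $\mu$ be the outcome with $s_f=j$. Its label is $(b,n_f,n_b,\chi)$, where:

- $b$ is the holder of $k$ under $\mu$;
- $n_f$ and $n_b$ are the numbers of third arms envied by $f$ and by $b$;
- $\chi\in\{0,1\}$ records whether following the pointers from $j$ leads to $k$.

This is well defined by Lemma A.1. Envied arms are held, so $n_f,n_b<N$, and there are at most $2N^3$ labels.

*The label determines $\mu$.* Each player's order on the third arms is fixed. Build an auxiliary profile from these orders. Player $f$ inserts $j$ after its first $n_f$ third arms and puts $k$ last. Player $b$ inserts $k$ after its first $n_b$ third arms and puts $j$ last. Everyone else puts $j$ and $k$ last.

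Under $\mu$ in this profile, each third arm is envied by the same players as before, and nobody envies $j$ or $k$. By Lemma 2.1, $\mu$ is the player-optimal stable matching of this profile. So the label determines both $\mu$ and the challengers of the third arms.

*Challengers at $(x',y)$.* Each interval depends on one context only. Thus at $(x',y)$ all radii are at most $\sqrt\varepsilon$, and no pair other than $\{j,k\}$ is unresolved. Relative to the third arms, every player ranks $j$ as at $(x',y')$ and $k$ as at $(x,y)$. Fix any tie-breaking at $(x',y)$ and consider envy under $\mu$.

- Each third arm has the challenger determined by the label.
- Arm $k$ has the same challenger as at $(x,y)$, because $f$ envies it in neither case.
- Arm $j$ has the same challenger as at $(x',y')$. Only $b$'s envy could differ, so apply Lemma A.1 at $(x',y')$. In case (i), $g$ still envies $j$ and outranks $b$. In case (ii), the intermediate third arm is not among $b$'s first $n_b$, so it still lies below $k$ and above $j$. Then $b$ envies $j$ in neither case.

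*The outcome at $(x',y)$ is $\mu$.* Condition 1 of Lemma 2.1 is inherited arm by arm. A pointer cycle avoiding $k$ would be a cycle at $(x',y')$, and one avoiding $j$ would be a cycle at $(x,y)$.

Suppose a cycle contains both arms. Its path from $j$ to $k$ exists at $(x',y')$, so $\chi=1$. Its path from $k$ to $j$ exists at $(x,y)$, where $\chi=1$ also gives a path from $j$ to $k$. This yields a cycle at $(x,y)$, a contradiction.

So every tie-breaking at $(x',y)$ has outcome $\mu$, and the algorithm plays it. Computing $(b,n_f,n_b,\chi)$ from this matching at $(x',y)$ returns the common label. ∎

**Lemma B.2.** Let $x$ and $y$ be independent. Let $u=u(x)$ and $v=v(y)$ be real random variables, each of which falls in any interval of length $h$ with probability at most $q$. For measurable sets $X$ and $Y$, put $p=\mathbb P(x\in X,\,y\in Y,\,u-v>h)$. Then

$$\mathbb P(x\in X,\ y\in Y,\ |u-v|\le h)\le15q^2+3q\sqrt{2p}.$$

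*Proof.* Let $I_n=[nh,(n+1)h)$, $\alpha_n=\mathbb P(x\in X,u\in I_n)$ and $\beta_n=\mathbb P(y\in Y,v\in I_n)$. The left side is at most $\sum_{e\in\{-1,0,1\}}\sum_n\alpha_n\beta_{n+e}$.

Fix $e$, and let $m_n=\min\{\alpha_n,\beta_{n+e}\}\le q$ and $m=\sum_nm_n$. Then $\sum_n\alpha_n\beta_{n+e}\le qm$. If $n\ge n'+3$, then $u\in I_n$ and $v\in I_{n'+e}$ imply $u-v>h$. Hence

$$p\ge\sum_{n\ge n'+3}m_nm_{n'}\ge\tfrac12(m^2-5qm),$$

which gives $m\le5q+\sqrt{2p}$. Sum over the three values of $e$. ∎

## C. Proof of Theorem 3.3

We write a matching as the list of arms given to $p_1,p_2,\dots$, and $e_\ell$ denotes a standard basis vector. The Hermite-polynomial step below is a standard device for nonsmooth functionals; see Cai & Low (2011).

*Proof.* Let

$$n=\lceil\log_2T\rceil,\qquad h=(8Tn)^{-1/2},\qquad M=\lceil1/(Lh)\rceil.$$

For $\ell=1,2,3$, let $Z_\ell=h(4J_\ell+A_\ell)$. Here $J_\ell$ is uniform on $\{0,\dots,M-1\}$, $A_\ell$ is uniform on $[0,1]$, and all are independent. The density of $Z_\ell$ is at most $1/(Mh)\le L$. For large $T$ we have $Z_\ell\in[0,1]$, $n\le M\le2/(Lh)$ and $(2n+1)h\le1$.

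Every arm ranks $p_1\rhd p_2\rhd p_3$. Take contexts $x_\ell=(e_\ell,Z_\ell)$ and utilities $U_{i,\ell}=C_{i,\ell}+Z_\ell$, where

$$C=\begin{pmatrix}20+\vartheta&20&0\\20+\vartheta&0&10\\0&20&10\end{pmatrix}.$$

The unknown parameter $\vartheta$ is one of $\vartheta_l=(2l+1)h$ for $0\le l\le n$.

The stable matching is $(1,3,2)$ if $Z_2-Z_1<\vartheta$, and almost surely $(2,1,3)$ otherwise. Both have total utility $50+\vartheta+Z_1+Z_2+Z_3$, the maximum over all matchings. So the three regrets have a nonnegative sum. Let $\rho$ be the largest regret over all players and all $\vartheta_l$. Then $\rho\ge0$, and $|Reg_3(T)|\le2\rho$ for every $\vartheta_l$.

Write $Reg_3(T)/T=G(\vartheta)-H(\vartheta)$. Here $G$ is the expected optimal stable share of $p_3$, and $H=\mathbb E_\vartheta\Phi$, where $\Phi\in[0,21]$ is its average collected utility. Let $\nabla^n$ denote the $n$-th finite difference along $\vartheta_0,\dots,\vartheta_n$.

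*The benchmark oscillates.* We have

$$G(\vartheta)=\mathbb E[10+Z_3]+\mathbb E\big[(10+Z_2-Z_3)\mathbf 1\{Z_2-Z_1<\vartheta\}\big].$$

The difference $Z_2-Z_1$ lies within $h$ of $4h(J_2-J_1)$. So $G(\vartheta_{l+1})-G(\vartheta_l)$ vanishes for even $l$. For odd $l<n$ it is at least $9\,\mathbb P(J_2-J_1=\frac{l+1}2)\ge\frac9{2M}$. These increments enter $\nabla^nG$ with the same sign, so

$$|\nabla^nG|\ge\frac9{2M}\sum_{l\text{ odd}}\binom{n-1}{l}\ge\frac{2^n}M.$$

*The expected reward is smooth.* The variable $\Phi$ is a fixed function of the contexts, the observations and the policy's random seed. After subtracting known terms, $\vartheta$ enters their law only as the mean of $2T$ independent unit-variance Gaussians.

The likelihood ratio of $\vartheta+u$ to $\vartheta$ is $\exp(u\sqrt{2T}\,\xi-Tu^2)$, where $\xi$ is standard normal under $\vartheta$. Hence $H^{(n)}(\vartheta)=(2T)^{n/2}\,\mathbb E_\vartheta[\Phi\,\mathrm{He}_n(\xi)]$, where $\mathrm{He}_n$ is the Hermite polynomial with $\mathbb E\,\mathrm{He}_n(\xi)^2=n!$. Thus

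$$|\nabla^nH|\le(2h)^n\sup|H^{(n)}|\le21(2h)^n(2Tn)^{n/2}=21.$$

Since $|\nabla^n(G-H)|\le2^n\cdot2\rho/T$, we obtain $2^n/M\le21+2^{n+1}\rho/T$. Using $2^n\ge T$,

$$\rho\ge\frac T{2M}-11\ge\frac{LhT}4-11=\Omega\big(L\sqrt{T/\log T}\big).\qquad∎$$

## D. Proofs of Theorems 4.1 and 5.1

In this appendix $\tau=T^{-1/3}$ and $\vartheta\in\{0,\tau\}$. Each construction gives two instances with the same context law, whose utilities differ by $\tau$ in one entry. We designate some rounds as *critical*, according to their contexts, and some as *costly*, according to their contexts and matching. Let $n_C$ count the costly rounds, and let $n_M$ count the critical rounds that are not costly. Lemma D.1 below shows that $\mathbb E_0n_C$ or $\mathbb E_\tau n_M$ is $\Omega(T^{2/3})$.

*Proof of Theorem 4.1.* Every arm ranks $p_1\rhd p_2\rhd p_3$. A round is costly if $p_1$ is matched to $a_1$. As in Lin et al. (2026), one utility jumps on the critical rounds, which prevents compensation across rounds.

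**(a)** Let $K=r+4$. Let $Z_1,\dots,Z_K$ be uniform on $[0,1]$ and let $m$ be a fair bit, all independent. Call the draw *admissible* if $Z_2>Z_1$ and $m=\mathbf 1\{Z_2-Z_1<\tau\}$. Draw bits $\beta_4,\dots,\beta_K$ uniformly, subject to even parity if the draw is admissible and odd parity otherwise.

Set $\beta_1=\beta_2=\beta_3=0$ and $x_\ell=(e_\ell,Z_\ell,\beta_\ell,m\mathbf 1\{\ell=3\})$. The utilities $U_{i,\ell}=C_{i,\ell}+Z_\ell$ are linear in these contexts, where

$$C=\begin{pmatrix}20+\vartheta&20&0&30\beta_4&\cdots&30\beta_K\\20&0&10&0&\cdots&0\\0&20&15(1-m)&0&\cdots&0\end{pmatrix}.$$

Every utility has density at most $1$. Any $r$ of the $r+1$ random bits $\beta_\ell$ are jointly uniform and independent of $(Z,m)$, so any $r$ arms are independent. A round is critical if all $\beta_\ell$ vanish and $m=1$. This has probability $(\tau-\tau^2/2)2^{-r-1}\ge2^{-r-2}\tau$.

Let $\vartheta=0$. Either some $\beta_\ell=1$ or $Z_2>Z_1$, so $a_1$ is never the favorite arm of $p_1$. Hence $p_2$'s stable arm is $a_1$, which beats its alternatives by at least $9$. This gives $Reg_2\ge9\,\mathbb E_0n_C$.

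Let $\vartheta=\tau$. The terms $Z_\ell$ and $\vartheta$ add between $0$ and $4$ to any matching's total utility. We omit them in the following totals.

- If some $\beta_\ell=1$, the stable matching gives every player its favorite arm.
- If all $\beta_\ell$ vanish and $m=0$, the stable matching is almost surely $(2,1,3)$, with total $55$. Every other matching has total at most $50$.
- In a critical round, the stable matching is $(1,3,2)$, with total $50$. Every other matching has total at most $40$.

So the stable matching always maximizes total utility, and $\sum_iReg_i\ge6\,\mathbb E_\tau n_M$. Apply Lemma D.1.

**(b)** Let $Z$ be uniform on $[0,1]$ and let $m=\mathbf 1\{Z>1-\tau\}$. Take $x_1=(e_1,Z,m)$, $x_2=(e_2,0,0)$, $x_3=(e_3,0,0)$ and

$$U=\begin{pmatrix}20+\vartheta+Z&21&0\\35-15m&0&10\\0&20&1\end{pmatrix}.$$

Only one arm is random, so the arms are independent. The only gap that can be below $1$ is $|\vartheta+Z-1|$, which gives the stated margin condition. A round is critical if $m=1$, which has probability $\tau$.

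For $\vartheta=0$, the stable arm of $p_2$ is almost surely $a_1$, so $Reg_2\ge10\,\mathbb E_0n_C$.

For $\vartheta=\tau$ and $m=0$, the stable matching $(2,1,3)$ has the maximum total utility, $57$. For $\vartheta=\tau$ and $m=1$, the stable matching $(1,3,2)$ has total at least $51$, and every other matching has total at most $42$. So $\sum_iReg_i\ge9\,\mathbb E_\tau n_M$. Apply Lemma D.1. ∎

*Proof of Theorem 5.1.* Arm $a_2$ has capacity two. Every arm ranks $p_1\rhd\cdots\rhd p_5$, except that $a_3$ moves $p_5$ to the top. Let $x_\ell=(e_\ell,Z_\ell)$ with independent uniform $Z_\ell\in[0,1]$, and let $U_{i,\ell}=C_{i,\ell}+Z_\ell$, where

$$C=\begin{pmatrix}20&20&0&0\\20+\vartheta&20&30&0\\20&0&0&10\\0&20&0&10\\0&20&10&0\end{pmatrix}.$$

If $Z_1>Z_2$, deferred acceptance returns $(1,3,4,2,2)$. If $Z_1<Z_2$, then $p_1$ displaces $p_5$ from $a_2$, and $p_5$ displaces $p_2$ from $a_3$. The result is $(2,1,4,2,3)$ if $Z_2<Z_1+\vartheta$, and $(2,2,1,4,3)$ if $Z_2>Z_1+\vartheta$.

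A round is critical if $0<Z_2-Z_1<\tau$, which has probability at least $\tau/2$. A round is costly if, evaluated at $\vartheta=0$, some player falls at least $9$ below its optimal stable share. Then $\sum_iReg_i^+\ge9\,\mathbb E_0n_C$ for $\vartheta=0$. Matching $p_2$ to $a_1$ is almost surely costly: it hurts $p_2$ if $Z_1>Z_2$, and $p_3$ if $Z_1<Z_2$.

In a critical round that is not costly, $p_1,p_2,p_3$ fill the three seats of $a_1$ and $a_2$. So $p_4$ misses $a_2$, and loses at least $9$ when $\vartheta=\tau$. Hence $Reg_4^+\ge9\,\mathbb E_\tau n_M$. Apply Lemma D.1. ∎

**Lemma D.1.** Suppose that every round in which the differing entry is matched is costly, and that a round is critical with probability at least $\gamma\tau$ for a fixed $\gamma\in(0,1]$. Then for large $T$,

$$\max\{\mathbb E_0n_C,\ \mathbb E_\tau n_M\}\ge\gamma T^{2/3}/40.$$

*Proof.* Let $n_0=\gamma T^{2/3}/4$, and suppose $\mathbb E_0n_C<n_0/10$. By Markov's inequality, $\mathbb P_0(n_C<n_0)\ge0.9$. The chain rule for relative entropy gives

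$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\tau)\le\tfrac{\tau^2}2\,\mathbb E_0n_C\le\tfrac1{80}.$$

By Pinsker's inequality, $\mathbb P_\tau(n_C<n_0)\ge0.8$. The number of critical rounds is binomial with mean at least $4n_0$. For large $T$ it is therefore at least $2n_0$ with probability at least $0.9$. Hence $\mathbb P_\tau(n_M\ge n_0)\ge0.7$, which proves the claim. ∎

## E. Technical Lemmas

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). Let $x_1,\dots,x_T$ be chosen adaptively with $\|x_t\|_2\le B_x$. Let the responses be $\theta^\top x_t$ plus conditionally $R$-subgaussian noise, with $\|\theta\|_2\le B_\theta$. Put $\lambda=B_x^2$ and $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$, and let $\hat\theta_t$ be the ridge estimate. Then

$$\sum_{t\le T}\|x_t\|_{V_t^{-1}}^2\le2d\log(1+T).$$

Moreover, with probability at least $1-\delta$, for all $t\le T$,

$$\|\hat\theta_t-\theta\|_{V_t}\le R\sqrt{d\log(1+T)+2\log(1/\delta)}+B_xB_\theta.$$

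*Proof of Lemma 2.1.* Condition 1 restates stability, so let $\mu$ be stable.

Suppose the pointers contain a cycle, and give each arm on it to its challenger. These challengers hold distinct arms of the cycle, so the result is a matching. They all improve, so no new envy appears. Each reassigned arm ranks its new holder above everyone who still envies it. The new matching is thus stable, and $\mu$ is not player-optimal.

Conversely, suppose $\mu$ differs from the player-optimal stable matching $\mu^*$. Let $B$ be the set of players whose arms differ. They all prefer $\mu^*$. Each arm of $\mu^*(B)$ is envied under $\mu$, so it is held under $\mu$, necessarily by a member of $B$. Hence $\mu^*(B)=\mu(B)$.

The challenger under $\mu$ of such an arm also lies in $B$. Otherwise it would keep its arm under $\mu^*$ and outrank the envied arm's new holder, contradicting the stability of $\mu^*$. So the pointers map $\mu(B)$ into itself and contain a cycle. ∎
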